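\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\whp}{w.h.p.}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Exponential Lower Bounds for DPLL with Local Splitting Rules:\\ Random $k$-SAT with Zero, One or Two Hidden Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds for DPLL algorithms on satisfiable random $k$-SAT formulas have relied on splitting rules simple enough to keep the residual formula uniformly random. We prove an exponential lower bound for every \emph{local} rule: one that chooses each variable and value from the bounded-radius neighborhoods in the current formula, breaking ties at random. This covers Jeroslow--Wang, MOMS, DLIS, and Belief or Survey Propagation with a bounded number of iterations, and it allows restarts and pruning by learned clauses. The bound holds for large $k$, radius up to $e^{\sqrt k}$, and densities from $C2^k/\sqrt k$, a vanishing fraction of the satisfiability threshold, up to $2^ke^{ck}$. It holds with no hidden assignment, with one, and with a complementary pair. Without backtracking, local rules of radius polynomial in $k$ already fail at density $O(2^k\ln k/k)$. From density $C2^k\ln k/\sqrt k$ we also obtain an exponential bound for clause-learning solvers with arbitrary variable selection, if their decision values are fixed in advance by a local rule. Finally, for every $k\ge3$, a hidden complementary pair is exponentially hard for rules based on occurrence counts at all large constant densities, and remains hard in a dense range where a single hidden assignment is found without backtracking.
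\end{abstract}

\section{Introduction}

Random formulas are a standard test for satisfiability solvers, and on the unsatisfiable side we know why they are hard. DPLL algorithms and their clause-learning descendants produce resolution proofs, and a random $k$-SAT formula of constant density has no short one~\cite{CS}. The satisfiable side is different. A solver that guesses well needs no proof at all, so a lower bound has to say something about its guesses.

To get satisfiable formulas with $n$ variables and $rn$ clauses, one can stay below the threshold $r\sim2^k\ln2$~\cite{AP}, or one can hide a solution. Achlioptas, Jia and Moore~\cite{AJM} proposed hiding an assignment $A$ together with its complement $\overline A$, so that their attractions cancel. They suggested that many DPLL algorithms, including ones that count occurrences of literals, become exponential on these ``2-hidden'' formulas at the same density as on ordinary ``0-hidden'' ones. They asked for a proof of exponential running time above some density, and for a study of the dense case.

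Even for 0-hidden formulas, little is known. Achlioptas, Beame and Molloy~\cite{ABM1,ABM2} and Achlioptas and Menchaca-Mendez~\cite{AMM} proved exponential bounds for rules such as Unit Clause, from densities of order $2^k/k$. Their proofs need the residual formula to remain uniformly random. Alekhnovich, Hirsch and Itsykson~\cite{AHI} and Cook et al.~\cite{CEMT} treated, on other families of formulas, rules that read few signs or choose values at random. Better informed heuristics have been analyzed without backtracking. These include Belief and Survey Propagation guided decimation in a fixed or random order~\cite{CO17,Het,GS}, and local and low-degree algorithms, which Bresler and Huang~\cite{BH} showed to fail at density $O(2^k\ln k/k)$. A rule that rescores all variables after every step and takes the best one need not be stable under small changes of the formula, as \cite{GS,BH} require. Neither need a backtracking search.

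In this paper we handle adaptive rules and backtracking together. Our formulas have $m=rn$ clauses with $k$ \emph{slots} each, and we write
\[ \rho=r/2^k . \]
In a 0-hidden formula each slot receives an independent, uniformly random literal. For an $h$-hidden formula we pick $A$ uniformly and condition each clause on being satisfied by $A$ (if $h=1$) or by both $A$ and $\overline A$ (if $h=2$). For constant $r$, forbidding repeated variables in a clause conditions on an event of probability $\Omega(1)$, and so changes none of our results. ``With high probability'' (\whp) refers to $n\to\infty$ with $k$ fixed.

The \emph{factor graph} has a vertex for each variable and each clause, and an edge for each slot, labeled by its sign. Under a partial assignment $\sigma$, the \emph{view} of depth $R$ from a vertex is the tree of non-backtracking walks of length at most $R$ from it, up to isomorphism, showing the signs and the values assigned by $\sigma$. The \emph{census} lists how many variables have each view.

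A \emph{local rule of radius $R$} works as follows. It sees the current census, and the earlier censuses and its own choices along the current branch. With unlimited computation and randomness, it picks a view of an unassigned variable and a value to try first. The branching variable is then drawn uniformly from those with that view. Unit propagation, the pure literal rule, GUC, Jeroslow--Wang~\cite{JW}, MOMS and DLIS (see~\cite{MS}), with random tie-breaking, all have radius $2$. Running $t$ iterations of Belief or Survey Propagation from identical initial messages and setting the most biased variable has radius $O(t)$.

A rule defines a random binary tree of depth $n$, with first values on the left; we let it continue past contradictions. Its leftmost leaf is the \emph{greedy assignment}. A \emph{DPLL algorithm} searches this tree depth-first. It may abandon a node only if the node falsifies a clause of the formula or a clause that it has derived by resolution. It may restart whenever it likes with a fresh random tree, keeping its derived clauses. Its running time counts nodes visited and resolution steps. Thus learned clauses prune the search, while the rule itself looks only at the input formula.

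Below, $C$, $c$ and $k_0$ are positive absolute constants. In Theorems~\ref{thm:dpll}--\ref{thm:cdcl} we assume that
\begin{equation}\label{eq:range}
k\ge k_0,\qquad 2\le R\le e^{\sqrt k},\qquad h\in\{0,1,2\},\qquad r \text{ is constant},\qquad \rho\le e^{ck}.
\end{equation}

\begin{theorem}\label{thm:dpll}
Assume \eqref{eq:range} and $r\ge C2^k/\sqrt k$. Every DPLL algorithm with a local rule of radius $R$ \whp\ takes time $e^{\Omega(n)}$ on $h$-hidden formulas.
\end{theorem}

\begin{theorem}\label{thm:greedy}
Assume \eqref{eq:range} and $r\ge C2^k\ln(kR)/k$. On $h$-hidden formulas, the greedy assignment of any local rule of radius $R$ is \whp\ at distance $\Omega(n)$ from every satisfying assignment.
\end{theorem}

For comparison, Coja-Oghlan's polynomial-time algorithm succeeds on 0-hidden formulas up to density $(1-o_k(1))2^k\ln k/k$~\cite{CO10}. So Theorem~\ref{thm:dpll} leaves a gap of order $\sqrt k/\ln k$, which we have not closed.

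The next result lets the variables be chosen in any way at all, for instance by conflict activity or by lookahead.

\begin{theorem}\label{thm:cdcl}
Assume \eqref{eq:range} and $r\ge C2^k\ln k/\sqrt k$. Let $z$ be the greedy assignment of a local rule of radius $R$, such as the all-false or the majority assignment. Consider a solver that sets variables by decisions, each giving a variable $v$ the value $z_v$, and by unit propagation on input clauses and clauses derived by resolution. Whatever its variable selection, learning, backjumping and restarts, \whp\ it cannot satisfy an $h$-hidden formula in fewer than $e^{\Omega(n)}$ resolution steps.
\end{theorem}

The difference between one hidden assignment and two appears at higher densities. An \emph{occurrence rule} may use the number of occurrences of every literal in the input, and every clause that contains an assigned variable. All the radius-2 rules named above are occurrence rules, with ties broken at random or by index.

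\begin{theorem}\label{thm:dense}
Let $k\ge3$ and $Ck^22^k\le r\le n^{c/k}$. Every DPLL algorithm with an occurrence rule \whp\ takes time at least $\exp(n/r^{Ck})$ on 2-hidden formulas.
\end{theorem}

By contrast, on 1-hidden formulas with $r\ge C4^k\ln n$, a Chernoff bound shows that \whp\ the majority value of every variable is its value in $A$. There the majority rule needs no backtracking.

For large $k$, Theorem~\ref{thm:dpll} also confirms the comparison proposed in~\cite{AJM}. For $r\le2^{k-1}\ln2-O(1)$, the number $X$ of not-all-equal (NAE) assignments of a 0-hidden formula satisfies $\ex[X^2]=O(\ex[X]^2)$~\cite{AM}. Since $X/\ex[X]$ is the likelihood ratio of the 2-hidden model, Cauchy--Schwarz transfers every high-probability event from 0-hidden to 2-hidden formulas there. Theorem~\ref{thm:dpll} covers the remaining densities in~\eqref{eq:range}. So throughout that range, a DPLL algorithm with a local rule that is \whp\ polynomial, or \whp\ exponential, on 0-hidden formulas behaves in the same way on 2-hidden ones.

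Our proof groups the variables by what the rule has seen around them, and follows the entropy of a satisfying assignment given this grouping. This entropy changes gradually, and a first moment calculation shows that it cannot cross a certain window. The idea of a forbidden window comes from the overlap gap arguments of~\cite{GS,BH}. In place of stability we use an exact symmetry of a single run. Section~\ref{sec:picture} collects the properties of the formulas that we need. Section~\ref{sec:descent} analyzes one branch of the search. Section~\ref{sec:dpll} adds backtracking and clause learning, and Section~\ref{sec:dense} treats high densities.

\section{A picture of the formulas}\label{sec:picture}

Everything in this section applies to $h=0,1,2$. We write $F$ for the formula and $\eta(\cdot)$ for the binary entropy in nats. The unsigned factor graph has the same distribution in all three models. Given $A$, the clauses are independent, and the probability of each allowed clause is between one and two times its 0-hidden probability.

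\subsection{Sparsity and resolution}

\begin{lemma}\label{lem:sparse}
Fix $a>0$, and let $L=e(1+r)2^k$ and $\varepsilon(a)=L^{-2/a}$. W.h.p.\ every subgraph of the factor graph with $s\le\varepsilon(a)n$ vertices has at most $(1+a)s$ edges.
\end{lemma}

\begin{proof}
Choose $s$ vertices and a set of slots of the chosen clauses. Each slot lands on a chosen variable with probability at most $s/n$. So the expected number of violations of size $s$ is at most $(Ln/s)^s(s/n)^{(1+a)s}\le(s/n)^{as/2}$. These terms are at most $L^{-s}$ and each tends to $0$, so their sum tends to $0$.
\end{proof}

Let $N_v$ be the number of nodes in the view of depth $2R+1$ from the variable $v$. For constant $r$ we use the standard fact that, for some $M=M(k,r,R)$, \whp
\begin{equation}\label{eq:views}
\sum_v N_v^2\le Mn .
\end{equation}
Indeed, $N_v$ has bounded moments by comparison with a branching process, and the views of two variables are asymptotically independent, so Chebyshev's inequality applies.

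We use the following result of Ben-Sasson and Wigderson~\cite{BW}. Suppose that a formula on at most $n$ variables has clauses of length at most $k$, and that every set of $s\le s_0$ clauses has at least $s/6$ variables that occur in it exactly once. Then every resolution refutation has width at least $s_0/12$ and, if $s_0\ge24k$, size $\exp(\Omega(s_0^2/n))$.

Call a partial assignment $\sigma$ \emph{hard} if $F|_\sigma$ has no resolution refutation with fewer than $\exp(n/r^{C_0})$ steps, where $C_0$ is a large absolute constant. Restricting a refutation does not lengthen it, so $\sigma$ is hard if some extension of it is hard.

\begin{lemma}\label{lem:hard}
Let $2^{k/2}\le r\le n^{c}$, and let $F$ satisfy Lemma~\ref{lem:sparse} with $a=1/36$. Then $\sigma$ is hard if either
\begin{itemize}
\item[(i)] every clause of $F|_\sigma$ has at least three slots left, or
\item[(ii)] $k=3$, every clause of $F|_\sigma$ has at least two slots left, and no variable occurs twice among the clauses with exactly two.
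\end{itemize}
\end{lemma}

\begin{proof}
Take $s\le s_0=\varepsilon(a)n/(k+1)$ clauses of $F|_\sigma$, with $E$ slots on $\nu$ variables. Let $s_3$ of them have at least three slots. Sparsity gives $\nu\ge(1-a)E-s$, so the number of variables that occur once is at least
\[ 2\nu-E\ge(1-2a)E-2s\ge s_3-s/6 . \]
This is at least $s/6$ if $s_3\ge s/3$. Otherwise we are in case (ii), and the number is at least $2(s-s_3)-3s_3\ge s/3$. Now apply~\cite{BW}.
\end{proof}

\subsection{Short clauses}

\begin{lemma}\label{lem:short}
Let $k\ge k_0$, $20/\sqrt k\le\theta\le1$ and $\rho\le e^{k\theta/8}$. W.h.p., for every set $Z$ of at most $(1-\theta/2)n$ literals, fewer than $\theta n/20$ clauses have at least $k-4$ slots in $Z$.
\end{lemma}

\begin{proof}
For fixed $Z$ the count is binomial, with mean $\mu n$ where $\mu\le32k^4\rho\,e^{-(k-4)\theta/2}$. For large $k$ we have $20e\mu/\theta\le e^{-k\theta/4}$. So the count reaches $\theta n/20$ with probability at most $e^{-k\theta^2n/80}\le e^{-5n}$. There are at most $4^n$ sets $Z$.
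\end{proof}

To use this we need a closure operation, of the kind used in~\cite{AHI}. A \emph{state} is a partial assignment $\sigma$ together with a set $K$ of \emph{marked} variables. A variable is \emph{free} if it is neither assigned nor marked. A literal is \emph{bad} if it is false under $\sigma$ or its variable is marked. A clause is \emph{short} if at least $k-4$ of its slots are bad. A \emph{marking step} finds the first short clause that has a free variable, and marks its first free variable. A state is \emph{closed} if no marking step is possible. Note that short clauses stay short as further variables are assigned or marked.

\begin{lemma}\label{lem:closure}
Let $k\ge k_0$, and let $F$ satisfy the hypotheses of Lemma~\ref{lem:hard} and the conclusion of Lemma~\ref{lem:short}.
\begin{itemize}
\item[(a)] Start with $K=\emptyset$ and perform any sequence of assignments and marking steps. As long as at least $3\theta n/4$ variables are free, there are fewer than $\theta n/20$ short clauses and $|K|<\theta n/5$.
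\item[(b)] Let $(\sigma,K)$ be closed, and let $\sigma'$ assign one more variable. If $\sigma'$ extends to satisfy the short clauses of $(\sigma,K)$, then $\sigma'$ is hard.
\end{itemize}
\end{lemma}

\begin{proof}
(a) With $f$ free variables there are $n-f+|K|$ bad literals. While $|K|\le\theta n/4$ this is at most $(1-\theta/2)n$, so Lemma~\ref{lem:short} applies. Each short clause causes at most four marks, so in fact $|K|<\theta n/5$. Since $K$ grows by one variable at a time, it never reaches $\theta n/4$.

(b) Short clauses have no free variables, so we can satisfy them by extending $\sigma'$ to $K$. Any other clause is either satisfied by $\sigma$ or has at least five free slots. By sparsity the newly assigned variable occupies at most two of these. Lemma~\ref{lem:hard}(i) now applies to the extension.
\end{proof}

\subsection{Uncertain assignments violate many clauses}

A \emph{fractional assignment} gives each literal $\ell$ a probability $p(\ell)$ of being false, with $p(\ell)+p(\overline\ell)=1$. Its entropy is $H(p)=\sum_\ell p(\ell)\ln(1/p(\ell))$. For a clause $Q$, let $\pi_Q(p)$ be the product of $p(\ell)$ over the slots of $Q$.

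\begin{lemma}\label{lem:static}
There are absolute constants $C_1,c_1>0$ with the following property. Let $k\ge k_0$ and $C_1\ln(kR(1+\rho))/k\le b\le1/10$, and put
\[ \zeta(b)=\exp\!\left(-\frac{c_1kb}{\ln(e/b)}\right),\qquad w(b)=\rho\,(1-4\zeta(b))-\frac1k . \]
W.h.p., for every $p$ with $H(p)\ge bn$ we have $\sum_Q\pi_Q(p)\ge w(b)n$, even after any $5Rn$ clauses are left out of the sum.
\end{lemma}

\begin{proof}
Fix $p$, and let $\mu=H(p)/n$, $\tau=e^{-kb/2}$ and $\zeta=\zeta(b)$. For a uniformly random clause, $\ex[\pi_Q]=2^{-k}$. If we reweight the uniform distribution by $2^k\pi_Q$, the literals of $Q$ become independent with distribution $p(\ell)/n$. We bound three events under this reweighted distribution.

First, $\ln(1/\pi_Q)$ is a sum of $k$ independent copies of $Y=\ln(1/p(\ell))\ge0$. We have $\ex[Y]=\mu$ and $\Pr[Y>t]\le2e^{-t}$. Splitting at $t=2\ln(e/\mu)$ gives $\ex[Y^2]=O(\mu\ln(e/\mu))$. A sum of independent nonnegative variables $Y_i$ falls below its mean by $u$ with probability at most $\exp(-u^2/(2\sum\ex[Y_i^2]))$. Hence, for small $c_1$,
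\[ \Pr[\pi_Q>\tau]\le\exp\!\left(-\frac{k\mu^2}{8\,\ex[Y^2]}\right)\le\zeta . \]
Next, let $\alpha$ be the average of $p$ over the literals that are false under $A$. The clause is violated by $A$ with probability $\alpha^k$, and by $\overline A$ with probability $(1-\alpha)^k$. By concavity $\eta(\alpha)\ge\mu$, so $\min(\alpha,1-\alpha)=\Omega(\mu/\ln(e/\mu))$. Both probabilities are therefore at most $\zeta$. It follows that in each of the three models,
\[ \ex[\min(\pi_Q,\tau)]\ge2^{-k}(1-3\zeta) . \]

Now round each $p(\ell)$ down to a multiple of $e^{-k}$. This lowers the expectation by at most $4ke^{-k}2^{-k}\le\zeta2^{-k}$, and leaves at most $e^{3kn}$ functions. For each of them, the sum $\sum_Q\min(\pi_Q,\tau)$ has mean between $\rho(1-4\zeta)n$ and $2\rho n$. It falls below its mean by $n/(2k)$ with probability at most $\exp(-n/(16k^2\rho\tau))$, which is at most $e^{-4kn}$ for large $C_1$. We can thus take a union bound. Finally, leaving out $5Rn$ clauses costs at most $5R\tau n\le n/(2k)$.
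\end{proof}

\section{Greedy heuristics and a single branch of the search}\label{sec:descent}

Throughout this section we assume \eqref{eq:range} and $\rho\ge C\ln(kR)/k$, and we set
\[ \beta=\min(\rho,1)/100 . \]
For large $C$ and small $c$, Lemma~\ref{lem:static} applies with $b=\beta$ and with $b=1/10$. Moreover,
\begin{equation}\label{eq:w}
w(\beta)\ge\rho/2\ge50\beta,\qquad w(1/10)\ge\rho-1/100 .
\end{equation}

We consider two ways of descending the search tree of a local rule. The \emph{greedy descent} always goes left. The \emph{guarded descent} is used only when $\rho\ge C/\sqrt k$, so that Lemma~\ref{lem:short} applies with $\theta=\beta$. It repeats the following two steps, and stops as soon as at most $\beta n$ variables are free.
\begin{enumerate}
\item Perform marking steps until the state is closed.
\item Go to the left child if its assignment extends to satisfy the current short clauses. Otherwise go to the right child.
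\end{enumerate}
Either descent is a sequence of at most $2n$ \emph{events}, each of which assigns or marks one variable. Let $\sigma^*$ be the partial assignment at which it ends.

For an assignment $x$ and a partition $\cP$ of the variables, define
\[ H(x\mid\cP)=\sum_{P\in\cP}|P|\;\eta(\text{fraction of $P$ that is true in $x$}) . \]
This is $n$ times the conditional entropy of $x_v$ given the class of a uniformly random variable $v$. We write $H(x\mid\sigma)$ when the classes are the true, false and unassigned variables of $\sigma$. Counting the true variables in each class gives
\begin{equation}\label{eq:count}
\#\{x: H(x\mid\cP)\le y\}\le e^y\prod_{P\in\cP}(|P|+1) .
\end{equation}

Call $F$ \emph{good} if it satisfies \eqref{eq:views}, Lemma~\ref{lem:sparse} for $a=1/36$ and $a=1/(6R)$, and Lemma~\ref{lem:static} for $b=\beta$ and $b=1/10$. For the guarded descent we also require Lemma~\ref{lem:short} with $\theta=\beta$. Goodness is a property of $F$ alone, and it holds \whp\ in all three models. Our goal is to show that the descent leaves every solution uncertain.

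\begin{proposition}\label{prop:main}
For either descent and all large $n$, the probability that $F$ is good and has a satisfying assignment $x$ with $H(x\mid\sigma^*)<\beta n$ is at most $e^{-\beta n}$.
\end{proposition}

\subsection{Rearranging a formula without changing the run}

The difficulty is that the rule may react to each assignment at once, and so create very long chains of dependence. We record times only coarsely, and hold fixed the few slots through which the finer order can matter.

Fix a small $\delta>0$, which may depend on $k,r,R$ but not on $n$. Cut the events into consecutive \emph{blocks} of $\lceil\delta n\rceil$. We describe the process in a bounded number of \emph{stages}. At stage $0$ no clause is \emph{present}. Each of the next stages makes $\lceil\delta n\rceil$ more clauses present, until all are. After that, each stage adds one block of events. At a given stage we make the following definitions, using only the present clauses and the events so far.

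\begin{itemize}
\item The \emph{tag} of a variable records its value, the block in which it was assigned, and the block in which it was marked. Entries that do not yet apply are blank. A tagged view shows these tags.
\item A present slot has two ends. The \emph{branch} at an end is the tagged view of depth $2R$ from that vertex, without the walks that begin with this slot. The \emph{color} of the slot consists of its sign and its two branches.
\item A slot is \emph{pinned} if it lies on a non-backtracking walk of length at most $2R$ between two variables, possibly equal, that were assigned in the same block. In the guarded descent, all slots of the clauses that are short at the end of the stage are also pinned.
\item Two variables are in the same \emph{class} if they have the same tag, the same multiset of colors on their unpinned slots and, if $h\ge1$, the same value in $A$. Let $\cP_j$ be the partition into classes at stage $j$.
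\item A \emph{cell} consists of all unpinned present slots with a given color whose variables lie in a given class. Each variable of that class occupies the same number of slots in the cell.
\end{itemize}
A \emph{rearrangement} permutes the variables within each cell, and replaces the variable in each slot of an absent clause by any variable of the same class. Signs are left alone.

\begin{lemma}\label{lem:inv}
Fix a stage, the hidden assignment if there is one, and a sequence of events up to that stage. Let $F'$ be a rearrangement of $F$. Then $F$ and $F'$ have the same colors, pinned slots, classes and cells. They are equally likely, and the sequence of events is equally likely given either one.
\end{lemma}

\begin{proof}
Think of each present slot as two half-edges. A rearrangement gives each half-edge a new partner whose branch in $F$ is the same as that of its old partner. By induction on $d\le2R$, the first $d$ levels of the branch at every half-edge are unchanged. (This is the principle behind the colored configuration model of~\cite{BC}.) So all colors, and all tagged views of depth $2R$, are unchanged.

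Let $u$ be assigned. The number of non-backtracking walks of length at most $2R$ from $u$ to variables assigned in its block can be read from its tagged view, so it is the same in $F$ and $F'$. Those in $F$ use only pinned slots, so they survive in $F'$. Hence the two formulas have exactly the same such walks. Colors also tell us which slots are bad at the end of the stage, so the same clauses are short then. Thus the pinned slots agree, and so do the classes and cells. Each slot keeps its truth value under $A$, so $F$ and $F'$ are equally likely.

Now consider any moment during the sequence, and let $B$ be the set of all variables assigned in the block containing that moment. The current status of a variable outside $B$ is determined by its tag. For $u\in B$, consider the tagged view of depth $2R$ from $u$, with the nodes in $B$ also labeled by the names of their variables. This labeled view is the same in $F$ and $F'$: the walks to those nodes coincide, and the subtrees hanging from these walks are determined by colors. In particular, the current view of every $u\in B$ is the same in both formulas.

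We claim that the current census is also the same. For a variable $v$, let $d(v)$ be the number of nodes in its view of depth $R$ that belong to $B$. If $d(v)=0$, then the current view of $v$ is determined by its tagged view. For the other variables, reversing walks shows that the number with current view $\omega$ is
\[ \sum_{u\in B}\ \sum_{W}\frac{\mathbf 1[\text{the end $v$ of $W$ has current view }\omega]}{d(v)} , \]
where $W$ ranges over the non-backtracking walks of length at most $R$ from $u$ to a variable. The inner sum is a function of the labeled view of depth $2R$ from $u$. This proves the claim.

So at every step the rule sees the same censuses, the chosen variable has the same view, and equally many variables share that view. Marking steps, and the test in step 2, depend only on the currently short clauses. In both formulas these are among the clauses that are short at the end of the stage, and those are pinned. The sequence of events therefore has the same probability.
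\end{proof}

At each stage, then, the outcomes split into \emph{orbits} under rearrangement, and the distribution on each orbit is uniform. The next lemma shows that few slots are pinned and that the stages are close together.

\begin{lemma}\label{lem:stages}
If $\delta$ is small enough, the following hold for every good $F$, every possible run and every stage $j$.
\begin{itemize}
\item[(a)] At most $5Rn$ clauses have a pinned slot.
\item[(b)] The number of classes and cells is $o(n)$, uniformly.
\item[(c)] $|H(x\mid\cP_j)-H(x\mid\cP_{j+1})|\le\beta n$ for every assignment $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $B$ be the set of variables assigned in one block. Start with $B$ as a graph with no edges, and add the pinning walks one at a time, skipping those with no new edge. Each walk adds at most $2R$ edges. It also adds more edges than vertices. To see this, note that each new vertex is first reached by a new edge. The last new edge cannot lead to a new vertex, since the walk would have to leave that vertex by another new edge.

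After $2|B|$ additions we would have at most $5R|B|$ vertices, and at least $|B|$ more edges than vertices. For small $\delta$ this contradicts sparsity with $a=1/(6R)$. So the block pins at most $4R|B|$ slots, and all blocks together pin at most $4Rn$. By Lemma~\ref{lem:closure}(a), the guarded descent has fewer than $n$ short clauses.

(b) For fixed $s$, the variables with $N_v\le s$ and their slots account for a bounded number of classes and cells. By \eqref{eq:views}, the other variables and their slots number at most $Mn/s$. Now let $s\to\infty$ slowly.

(c) In one stage, $O(k\delta n)$ variables change their tags or lie in newly present clauses. The data defining the class of a variable can change only if it lies within distance $2R+1$ of one of these. By \eqref{eq:views} and Cauchy--Schwarz, such variables form a set $\Gamma$ of size at most $\gamma n$, where $\gamma\to0$ as $\delta\to0$. The two partitions agree outside $\Gamma$. If $H_0$ is the entropy of $x$ given this common partition of the complement of $\Gamma$, then both entropies lie between $H_0$ and $H_0+(\gamma\ln2+\eta(\gamma))n$.
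\end{proof}

The point of (a) is that its bound does not depend on $\delta$, and that $5Rn$ is tiny compared with $m$.

\subsection{The forbidden window}

Call a satisfying assignment a \emph{1-solution}, and an NAE-assignment a \emph{2-solution}.

\begin{lemma}\label{lem:window}
Let $b\in\{\beta,1/10\}$ and $g\in\{1,2\}$. Let $X$ count the $g$-solutions $x$ with $H(x\mid\cP_0)\ge bn$ and $H(x\mid\sigma^*)<bn$. In each of the three models,
\[ \ex[X\,\mathbf 1_{F\text{ good}}]\le\exp\big((2b-g\,w(b)+o(1))\,n\big) . \]
\end{lemma}

\begin{proof}
The last partition refines the one given by $\sigma^*$. So by Lemma~\ref{lem:stages}(c), every $x$ counted by $X$ has a stage $j$ at which
\begin{equation}\label{eq:window}
bn\le H(x\mid\cP_j)\le2bn .
\end{equation}
There are boundedly many stages. Fix one, and condition on an orbit that contains a good formula. This fixes the classes, the cells, the pinned slots, and the sign and class in every slot. By \eqref{eq:count} and Lemma~\ref{lem:stages}(b), at most $e^{2bn+o(n)}$ assignments satisfy \eqref{eq:window}.

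Fix such an $x$, and let $p$ be the fractional assignment obtained by averaging $x$ over each class. Then $H(p)=H(x\mid\cP_j)\ge bn$. Since $p$ is constant on classes, the values $\pi_Q(p)$ are constant on the orbit. Evaluating them at a good formula, Lemmas~\ref{lem:static} and~\ref{lem:stages}(a) give
\[ \sideset{}{'}\sum_Q\pi_Q(p)\ge w(b)n,\qquad \sideset{}{'}\sum_Q\pi_Q(1-p)\ge w(b)n , \]
where the sums run over the clauses with no pinned slot.

Suppose first that the slots outside the pinned set were false independently, with the probabilities given by $p$. Then $x$ would be a $g$-solution with probability at most $e^{-gw(b)n}$. The slots of absent clauses do have this distribution. In a cell with $N$ slots, the truth values have this distribution conditioned on the number of false slots being equal to its mean. That mean is an integer and hence the most likely value, so the conditioning costs a factor of at most $N+1$. Different cells are independent. Since there are $o(n)$ cells and at most $km$ slots, these factors multiply to $e^{o(n)}$.
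\end{proof}

\subsection{The hidden assignments}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Let $x$ be a satisfying assignment with $H(x\mid\sigma^*)<\beta n$. There are three cases.

First, suppose that $H(x\mid\cP_0)\ge\beta n$. By Lemma~\ref{lem:window} and \eqref{eq:w}, the probability that $F$ is good and has such an $x$ is at most $e^{-48\beta n+o(n)}$.

Second, suppose that $H(x\mid\cP_0)<\beta n$ and, if $h\ge1$, that $x$ is at distance at least $n/100$ from both $A$ and $\overline A$. The partition $\cP_0$ depends only on $A$ and has at most two classes, so there are at most $(n+1)^2e^{\beta n}$ such assignments. Each violates a random clause with probability at least $2^{-k}(1-2\cdot0.99^k)\ge2^{-k-1}$. The probability that any of them satisfies $F$ is at most $e^{-49\beta n+o(n)}$.

Finally, suppose that $h\ge1$ and that $x$ is within $n/100$ of $A$ or $\overline A$. Then
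\[ H(A\mid\sigma^*)\le H(x\mid\sigma^*)+n\,\eta(1/100)<n/10 . \]
To show that this is unlikely we pass to the 0-hidden model, in which $\cP_0$ has a single class. The $h$-hidden probability of a pair $(A,F)$ is
\[ \Pr\nolimits_0[F]\cdot\frac{\mathbf 1[A\text{ is an $h$-solution of }F]}{2^n(1-h2^{-k})^m} , \]
and the distribution of the descent given $F$ is the same in all models. The assignments $A$ whose entropy given the one-class partition is less than $n/10$ have total probability at most $(n+1)e^{n/10}2^{-n}$. For the others, apply Lemma~\ref{lem:window} in the 0-hidden model with $b=1/10$ and $g=h$. Their contribution to the probability that $F$ is good and $H(A\mid\sigma^*)<n/10$ is at most
\[ \frac{\exp\big((1/5-h\rho+h/100+o(1))\,n\big)}{2^n(1-h2^{-k})^m}\le e^{-2n/5} . \]
Here we used $(1-h2^{-k})^m=\exp(-h\rho n-O(\rho2^{-k})n)$. The three cases together have probability less than $e^{-\beta n}$.
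\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Define $\theta_0\in(0,1/2)$ by $\eta(\theta_0)=\beta/2$. If $x$ is within distance $\theta_0n$ of the greedy assignment $z$, then $H(x\mid z)\le\beta n/2$. By Proposition~\ref{prop:main}, \whp\ no such $x$ is satisfying.
\end{proof}

\section{DPLL algorithms and clause learning}\label{sec:dpll}

Call a node $\sigma$ of a search tree a \emph{trap} if it is hard and there is no satisfying leaf below it or to its left. To finish in a tree with a trap, a DPLL algorithm must abandon nodes that cover all the leaves below $\sigma$. Each of these nodes falsifies an input clause or a derived one. Resolving these clauses along the visited part of the tree, with at most one step per node, gives a clause falsified by $\sigma$. This restricts to a refutation of $F|_\sigma$, so the algorithm needs time at least $\exp(n/r^{C_0})$.

\begin{proof}[Proof of Theorem~\ref{thm:dpll}]
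Let $F$ be good, and follow the guarded descent. By Lemma~\ref{lem:closure}(a), $\sigma^*$ leaves at most $6\beta n/5$ variables unassigned. So every extension $x$ of $\sigma^*$ has
\[ H(x\mid\sigma^*)\le\tfrac65\beta n\ln2<\beta n . \]
Outside the event in Proposition~\ref{prop:main}, $F|_{\sigma^*}$ is therefore unsatisfiable.

In that case, let $\sigma'$ be the first node of the descent for which $F|_{\sigma'}$ is unsatisfiable. We claim that $\sigma'$ is a trap. The descent goes right only when the left child has no satisfying extension, so no satisfying leaf lies to the left of $\sigma'$. If $\sigma'$ is the root, it is hard by Lemma~\ref{lem:hard}(i). Otherwise its parent extends to a satisfying assignment, so at least one child of the parent extends to satisfy the short clauses. Step 2 chooses such a child, and Lemma~\ref{lem:closure}(b) shows that it is hard.

By Markov's inequality, \whp\ $F$ is such that a random tree has a trap with probability at least $1-e^{-\beta n/2}$. Then \whp\ each of the first $e^{\beta n/4}$ trees has a trap. The algorithm must either finish in one of these or restart more often than that, and both take time $e^{\Omega(n)}$.
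\end{proof}

A solver that chooses its own variables need not follow the tree of a local rule. However, if its decisions agree with $z$, it has to \emph{deduce} every value on which its solution differs from $z$.

\begin{proof}[Proof of Theorem~\ref{thm:cdcl}]
Take $\theta_0$ as in the proof of Theorem~\ref{thm:greedy}. Since $\rho\ge C\ln k/\sqrt k$, we have $\theta_0\ge20/\sqrt k$. Also $\rho\le e^{k\theta_0/8}$ for small $c$, because $\theta_0$ is an absolute constant when $\rho\ge1$. So \whp\ $F$ is good, Lemma~\ref{lem:short} holds with $\theta=\theta_0$, and every satisfying assignment differs from $z$ in more than $\theta_0n$ places.

Suppose that the solver finds $x$, where we fill in any unassigned variables from $z$. Let $\sigma$ be the restriction of $x$ to the variables on which it agrees with $z$. Starting from $(\sigma,\emptyset)$, perform marking steps until the state is closed. By Lemma~\ref{lem:closure}(a), fewer than $\theta_0n/5$ variables are marked, so some variable $v$ with $x_v\ne z_v$ remains free.

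Let $\sigma'$ extend $\sigma$ by setting $v$ to $z_v$. No short clause contains $v$, and $x$ satisfies them all, so $\sigma'$ is hard by Lemma~\ref{lem:closure}(b). On the other hand, the solver obtained $x_v$ by unit propagation from decisions that all belong to $\sigma$. Resolving the clauses used in this propagation takes at most $n$ steps, and gives a clause falsified by $\sigma'$. The solver has therefore made at least $\exp(n/r^{C_0})-n$ resolution steps.
\end{proof}

\section{2-hidden formulas at high density}\label{sec:dense}

We now prove Theorem~\ref{thm:dense}. Put $a=1/(36k)$ and $s=\lfloor\varepsilon(a)n/(3k)\rfloor$. Then $s\ge n/r^{O(k)}$, which is at least $\sqrt n$ for small $c$. We will find a trap at depth at most $s$.

\subsection{Where the solutions are}

An assignment at distance $\alpha n\le n/2$ from $A$ or $\overline A$ violates a random 2-hidden clause with probability
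\[ \frac{1-\alpha^k-(1-\alpha)^k}{2^k-2}\ge\alpha2^{-k} , \]
as in~\cite{AJM}. The expected number of solutions at that distance is thus at most $2\exp(\alpha n(\ln(e/\alpha)-\rho))$. For $\alpha n\ge s/1000$ we have $\ln(e/\alpha)=O(k\ln r)$, which is at most $\rho-1$ because $\rho\ge Ck^2$. So \whp\ every solution is within $s/1000$ of $A$ or $\overline A$.

\subsection{A descent that reads few clauses}

We use a different closure, which works for $k=3$ as well. A clause is \emph{read} once it contains a marked variable. To \emph{absorb} a clause is to mark all its variables. There are two operations, applied in some fixed order:
\begin{itemize}
\item absorb a clause, not yet absorbed, that has two or more slots on marked variables;
\item if an unmarked variable occupies two slots of read clauses, absorb the one or two clauses containing these slots.
\end{itemize}
At each node we mark the variable chosen by the rule, and apply these operations for as long as possible. We then go left if the left child extends to satisfy the absorbed clauses, and right otherwise. Let $\sigma^*$ be the node reached at depth $s$.

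Consider the subgraph formed by the marked variables and the absorbed clauses. Each operation adds fewer than $2k$ vertices, and it adds more edges than vertices. Each choice by the rule adds at most one vertex. After $\lceil1.1s\rceil$ operations we would have at most $3ks$ vertices and at least $s/10$ more edges than vertices. So if $F$ satisfies Lemma~\ref{lem:sparse}, at most $2.2s$ clauses are absorbed.

When the operations stop, every read clause that is not absorbed has exactly one marked slot. Its other variables are distinct and lie in no other read clause. Consequently, if the chosen child extends to satisfy the absorbed clauses, it is hard: we extend it to the marked variables, and apply Lemma~\ref{lem:hard}(i) if $k\ge4$ or Lemma~\ref{lem:hard}(ii) if $k=3$. As in Section~\ref{sec:dpll}, the tree has a trap whenever $F|_{\sigma^*}$ is unsatisfiable.

\subsection{The two attractions cancel}

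Let $\mathcal E$ be the event that at most $2.2s$ clauses are absorbed and that $\sigma^*$ disagrees with $A$, or with $\overline A$, in at most $s/1000$ places. It remains to show that $\mathcal E$ is unlikely. Write $q=1-2^{1-k}\ge3/4$. Changing measure as before,
\begin{equation}\label{eq:change}
\Pr[\mathcal E]=q^{-m}\Pr\nolimits_0[\,\mathcal E\text{ and $A$ is an NAE-assignment of $F$}\,] ,
\end{equation}
where on the right $F$ is 0-hidden and $A$ is an independent uniform assignment.

Condition on the occurrence counts, the rule's random choices and the clauses read. These determine the descent, and the remaining literal occurrences are arranged uniformly in the slots of the $m'$ unread clauses. Suppose that a fraction $\alpha$ of these occurrences are true under $A$. Comparing with independent slots, as in Lemma~\ref{lem:window}, $A$ is an NAE-assignment of the unread clauses with probability at most
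\[ (km+1)\big(1-\alpha^k-(1-\alpha)^k\big)^{m'}\le(km+1)\,q^{m'} . \]
This is where the second hidden assignment matters. The middle expression is largest at $\alpha=1/2$, so no $A$ gains from its correlation with the occurrence counts.

Now average over $A$. Given $A$ on the marked variables, each clause that is read but not absorbed is NAE-satisfied independently, with probability exactly $q$. The probability that $A$ or $\overline A$ is as close to $\sigma^*$ as $\mathcal E$ requires is at most $2\cdot2^{-s}e^{s\eta(0.001)}$. All the factors of $q$ in \eqref{eq:change} cancel except those of the absorbed clauses, so for large $n$,
\[ \Pr[\mathcal E]\le2(km+1)\left(\frac{e^{\eta(0.001)}(4/3)^{2.2}}{2}\right)^{s}\le e^{-s/25} . \]

By Markov's inequality, \whp\ $F$ is such that a random tree has a trap with probability at least $1-e^{-s/50}$. Allowing for restarts as before, the running time is \whp\ at least the smaller of $e^{s/100}$ and $\exp(n/r^{C_0})$. This proves Theorem~\ref{thm:dense}. \qed

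For large $k$ the ranges of Theorems~\ref{thm:dpll} and~\ref{thm:dense} overlap. So with random tie-breaking, DPLL with GUC, Jeroslow--Wang, MOMS or DLIS takes exponential time on 2-hidden formulas at \emph{every} constant density $r\ge C2^k/\sqrt k$.

\section{Conclusions}

We have shown that for large $k$, no local splitting rule of radius up to $e^{\sqrt k}$ saves a DPLL algorithm from exponential time on a range of densities that begins far below the satisfiability threshold and ends far above it. The proof never computes the trajectory of the algorithm. It uses only the fact that a run cannot tell its formula from a large family of rearrangements. The same bound holds with zero, one or two hidden assignments, while in the dense case two are provably harder than one for the majority rule.

Our results leave several questions open:
\begin{enumerate}
\item Does Theorem~\ref{thm:dpll} hold from density $O(2^k\ln k/k)$ for rules of fixed radius? The loss is entirely in Lemma~\ref{lem:short}, which bounds the number of short clauses for all partial assignments rather than for those a local rule can reach.
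\item Do Jeroslow--Wang and MOMS take exponential time on satisfiable random 3-SAT formulas near the threshold?
\item Can Theorem~\ref{thm:cdcl} be extended to phase saving, with a realistic restriction on the choice of variables?
\item Are 2-hidden formulas hard for every local rule at every large constant density?
\end{enumerate}

\end{document}
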